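\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avg}

\title{Of Midpoints and Matching:\\
A Short Proof of the Equilibrium Theorem for Imitation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Swamy, Choudhury, Bagnell and Wu showed that their three \emph{moment matching}
games can be solved in polynomially many rounds of no-regret learning. The
difficult case is the dual one, which must return a single policy: the
entropy-regularized best response to the average discriminator. We give a short,
elementary proof for the same algorithms and the same outputs. We compare the
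output and each iterate with their \emph{midpoint}. Averaging these comparisons
cancels every payoff term except the discriminator's regret. No equilibrium of
the regularized game, dual function, or norm on policies appears, and the
analysis of entropy reduces to one scalar inequality.
\end{abstract}

\section{Introduction}

Imitation learning can be cast as a game in which a discriminator looks for a
moment on which learner and expert disagree. \citet{swamy2021} define three such
games, and their main result (Theorem~1) is that each can be solved efficiently
in either of two ways. A \emph{primal} algorithm learns the policy against a
best-responding discriminator. A \emph{dual} algorithm learns the discriminator
against a best-responding policy.

The primal case is immediate. So is the dual case if one accepts a mixture of all
the iterates, as those authors point out in a footnote. They add entropy to the
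game in order to avoid that mixture, and most of their proof goes into showing
that one regularized best response is enough. It connects the output to the
mixture, the mixture to the exact solution of the regularized game, and that
solution to the original game.

This chain is unnecessary, because \emph{regret against the average
discriminator already bounds the disagreement between the iterates and the
output}. We contribute two things.

\medskip\noindent\textbf{1. We prove the theorem without solving the regularized
game.} The Entropy Regularization Lemma of \citet{swamy2021} and the second
stability argument that follows it are replaced by adding two inequalities and
averaging.

\medskip\noindent\textbf{2. We keep the full conclusion.} The proof covers all
three games, both algorithms, and any no-regret learner. The regret it asks for
has the same order in the target accuracy as in the original proof. It relies on
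no outside result beyond Jensen's inequality.

\section{Related Work}

\noindent\textbf{Mixture Guarantees.} That no-regret play solves zero-sum games
on average is classical \citep{freund1999}. \citet{syed2007} applied this to
imitation, and \citet{zahavy2021} to convex MDPs. The shortest version we know is
that of \citet[Sec.~3.2]{ren2024}, who compare each iterate only with the expert.
We use their argument as our last step, and we do not shorten it. By itself it
cannot certify a single best response (Sup.~\ref{sec:variants}). Our primal case
is the argument of \citet{swamy2021}, unchanged.

\medskip\noindent\textbf{Single-Policy Guarantees.} Apart from the original
proof, the closest analyses concern entropy-regularized constrained MDPs.
\citet{ying2022} and \citet{lu2026} show that the dual function is smooth, bound
the dual suboptimality of a gradient method, and convert this into a guarantee
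for one policy. Like \citet{swamy2021}, they measure progress against the optimum
of the regularized problem, which our proof never introduces.

\medskip\noindent\textbf{Mathematical Tools.} Causal policies and causal entropy
are taken from \citet{ziebart2010}. Our Lemma~\ref{lem:mid} is a midpoint form of
the strong concavity of entropy. It is essentially the inequality of
\citet{topsoe2000} between Jensen--Shannon divergence and triangular
discrimination, and we reprove it. Adding two optimality inequalities is the
standard way to show that regularized best responses are stable
\citep[e.g.][]{nesterov2005}. The step we have not seen elsewhere is to do so for
each iterate and the response to the \emph{average} discriminator, so that the
sum collapses to a regret.

\section{Moment Matching Games}

We recall the setting of \citet{swamy2021}, in notation that treats the three
games at once.

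\subsection{Problem Definition}

Fix finite state and action spaces $\mathcal S$ and $\A$ with $|\A|\ge2$, a
horizon $T$, an initial distribution $P_0$, transitions $\mathcal T$, and an
expert $\pi_E(a\mid s)$. A trajectory is a sequence
$\tau=(s_1,a_1,\dots,s_T,a_T)$. As in the original theorem, $\Pi$ is the complete
class of causally conditioned policies, each represented by the function
\[
\pi(\tau)=\prod_{t=1}^T\pi(a_t\mid s_{1:t},a_{1:t-1}).
\]
If $\pi,\pi'\in\Pi$, then their \textbf{midpoint} $(\pi+\pi')/2$ is in $\Pi$: it
tosses a fair coin once and follows the chosen policy throughout.\footnote{Write
$\pi_{1:t}$ for the product of the first $t$ factors. The $t$-th factor of the
midpoint is $(\pi_{1:t}+\pi'_{1:t})/(\pi_{1:t-1}+\pi'_{1:t-1})$, or any
distribution if the denominator vanishes. The product telescopes.}

The discriminator class $\F$ is a nonempty convex compact set of functions
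$\mathcal S\times\A\to[-\frac12,\frac12]$, closed under negation. This range is
the original normalization, which divides rewards by $2$ and $Q$-functions by
$2T$.

\subsection{One Form for Three Payoffs}

In the reward and on-$Q$ games the learner acts in the MDP, and we put
\[
w(\tau)=P_0(s_1)\prod_{t<T}\mathcal T(s_{t+1}\mid s_t,a_t).
\]
In the off-$Q$ game the learner proposes actions at states generated by the
expert, so each transition factor of $w$ is replaced by
$\sum_a\pi_E(a\mid s_t)\mathcal T(s_{t+1}\mid s_t,a)$. In either case $w\pi$ is a
probability distribution, and we write
$\E_\pi[g]=\sum_\tau w(\tau)\pi(\tau)g(\tau)$.

\begin{definition}
The \textbf{payoff} is $U(\pi,f)=\E_\pi[c_f]$, where
\[
c_f(\tau)=\frac1T\sum_{t=1}^T f(s_t,a_t)-
\begin{cases}
\E_{\pi_E}\big[\frac1T\sum_t f(s_t,a_t)\big] & \text{(reward)},\\[3pt]
\frac1T\sum_t\sum_a\pi_E(a\mid s_t)f(s_t,a) & \text{(off-$Q$ and on-$Q$)}.
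\end{cases}
\]
The \textbf{causal entropy} is $H(\pi)=-\E_\pi[\ln\pi(\tau)]$, with $0\ln0=0$.
\end{definition}

These are the payoffs $U_1,U_2,U_3$ of \citet{swamy2021}, and they are linear in
each argument. The entropy is a sum of $T$ conditional entropies of an
action.\footnote{\citet{swamy2021} do not specify the state process under which
entropy is measured. We use the one on which the game is played.
Sup.~\ref{sec:variants} covers other conventions.} Directly from the definitions,
for all $\pi\in\Pi$ and $f\in\F$,
\begin{equation}\label{eq:facts}
|c_f|\le1,\qquad U(\pi_E,f)=0,\qquad 0\le H(\pi)\le B:=T\ln|\A|.
\end{equation}

\begin{definition}
A policy $\hat\pi$ is a \textbf{$\delta$-approximate equilibrium strategy} if,
for some $\hat f\in\F$,
\[
\sup_{f\in\F}U(\hat\pi,f)-\frac\delta2\le U(\hat\pi,\hat f)
\le\inf_{\pi\in\Pi}U(\pi,\hat f)+\frac\delta2 .
\]
\end{definition}

Let $\err(\pi)=\max_{f\in\F}U(\pi,f)$. Since $\F$ is convex and symmetric, we may
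take $\hat f=0$. It therefore suffices to show that $\err(\hat\pi)\le\delta/2$.

\section{Finding Equilibria}

\subsection{Preliminaries}

Write $\avg_i$ for $\frac1N\sum_{i=1}^N$. Following \citet{swamy2021}, an
\emph{efficient no-regret algorithm} over $\mathcal X$ takes $\epsilon>0$ and,
in $N=\mathrm{poly}(1/\epsilon)$ rounds, produces iterates $x_i\in\mathcal X$
with
\[
\avg_i\,[\ell_i(x_i)-\ell_i(x)]\le\epsilon\qquad\text{for all }x\in\mathcal X,
\]
whatever sequence of losses $\ell_i$ it is shown. For $\alpha>0$, a
\emph{regularized best response} to $f$ is a minimizer of
$U(\pi,f)-\alpha H(\pi)$ over $\Pi$.

\subsection{Theoretical Guarantees}

The two procedures, including their output rules, are those of the original
proof.

\medskip\noindent\textbf{Primal.} In round $i$ the no-regret algorithm picks
$\pi_i\in\Pi$, an oracle returns a maximizer $f_i\in\F$ of $U(\pi_i,\cdot)$, and
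the loss is $U(\cdot,f_i)$. The output $\hat\pi$ is the iterate with the smallest
$U(\pi_i,f_i)$.

\medskip\noindent\textbf{Dual.} In round $i$ the no-regret algorithm picks
$f_i\in\F$, an oracle returns a regularized best response $\pi_i$, and the loss
is $-U(\pi_i,\cdot)$. The output $\hat\pi$ is a regularized best response to
$\bar f=\avg_i f_i$.

\begin{theorem}[\citealp{swamy2021}, with explicit constants]\label{thm:main}
In each of the three games,
\[
\err(\hat\pi)\le\epsilon\quad\text{\bf(primal)},\qquad\quad
\err(\hat\pi)\le\epsilon+\alpha B+\sqrt{2\epsilon/\alpha}\quad\text{\bf(dual)}.
\]
Hence, for every $\delta\in(0,1]$, either procedure computes a
$\delta$-approximate equilibrium strategy for the policy player in
$\mathrm{poly}(1/\delta,T,\ln|\A|)$ rounds.
\end{theorem}

The original statement also allows a dependence on $\ln|\mathcal S|$. The proof
uses one lemma: if a discriminator can tell two policies apart, their midpoint
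has extra entropy. Both proofs are given in full in Sup.~\ref{sec:proofs}.

\section{Discussion}

\subsection{What Has Been Removed}

Table~\ref{tab:compare} compares the two proofs of the dual case. We need average
regret $\delta^3/(432\,T\ln|\A|)$. The original proof needs
$\delta^3/(64\,Q_M^2\,T\ln(|\mathcal S||\A|))$, where $Q_M$ is the range of the
$Q$-values.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Ingredient & \citet{swamy2021} & This proof\\
\midrule
Averages solve the regularized game & cited & not used\\
Exact regularized solution and its bias & separate lemma & not used\\
First-order optimality conditions & twice & not used\\
Lipschitz bound in a norm on policies & twice & not used\\
Curvature of entropy & asserted, used twice & proved, used once\\
\bottomrule
\end{tabular}
\caption{What each proof of the dual case relies on.}\label{tab:compare}
\end{table}

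\subsection{Takeaways}

The dual algorithm works because its regret bound can be used with two different
comparators. Against an arbitrary $f$, it shows that the iterates match the
expert on average. Against $\bar f$, it shows that they agree with the output.
Together these say that the output matches the expert.

\clearpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Midpoint Lemma}

\begin{lemma}\label{lem:mid}
\textbf{Midpoint Lemma:} If $m$ is the midpoint of $\pi,\pi'\in\Pi$, then for
every $f\in\F$,
\[
2H(m)-H(\pi)-H(\pi')\ge\tfrac14\big(U(\pi,f)-U(\pi',f)\big)^2 .
\]
\end{lemma}

\begin{proof}
Write $\pi=(1+x)m$ and $\pi'=(1-x)m$, where $x(\tau)\in[-1,1]$. The function
$\phi(x)=(1+x)\ln(1+x)+(1-x)\ln(1-x)$ is at least $x^2$, because
$\phi(0)=\phi'(0)=0$ and $\phi''(x)=2/(1-x^2)\ge2$. By the definition of $H$, and
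then Jensen's inequality with $|c_f|\le1$,
\[
2H(m)-H(\pi)-H(\pi')=\E_m[\phi(x)]\ge\E_m[x^2]\ge\big(\E_m[x\,c_f]\big)^2 .
\]
Finally, $\E_m[x\,c_f]=\frac12\big(U(\pi,f)-U(\pi',f)\big)$, since
$xm=(\pi-\pi')/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
In the \textbf{primal case}, the regret bound against $\pi_E$ gives
\[
\err(\hat\pi)\le\avg_i U(\pi_i,f_i)\le\avg_i U(\pi_E,f_i)+\epsilon=\epsilon,
\]
and we take $\epsilon=\delta/2$.

In the \textbf{dual case}, fix $f\in\F$ and put
$\Delta_i=U(\hat\pi,f)-U(\pi_i,f)$. Let $m_i$ be the midpoint of $\pi_i$ and
$\hat\pi$. It is no better a regularized response to $f_i$ than $\pi_i$, and no
better a regularized response to $\bar f$ than $\hat\pi$. As $U$ is linear in the
policy, this reads
\begin{align*}
2\alpha\,[H(m_i)-H(\pi_i)]&\le U(\hat\pi,f_i)-U(\pi_i,f_i),\\
2\alpha\,[H(m_i)-H(\hat\pi)]&\le U(\pi_i,\bar f)-U(\hat\pi,\bar f).
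\end{align*}
Adding these and applying Lemma~\ref{lem:mid},
\begin{equation}\label{eq:key}
\tfrac\alpha2\,\Delta_i^2\le U(\pi_i,\bar f-f_i)-U(\hat\pi,\bar f-f_i).
\end{equation}
Now average over $i$. The last term vanishes, because $\avg_i(\bar f-f_i)=0$. The
first term on the right becomes the regret against $\bar f\in\F$, which is at
most $\epsilon$. So $\avg_i\Delta_i\le\sqrt{2\epsilon/\alpha}$ by Jensen's
inequality.

The expert is also no better a regularized response to $f_i$ than $\pi_i$, so
$U(\pi_i,f_i)\le\alpha B$ by \eqref{eq:facts}. The regret bound against $f$ then
gives
\begin{equation}\label{eq:mix}
\avg_i U(\pi_i,f)\le\epsilon+\avg_i U(\pi_i,f_i)\le\epsilon+\alpha B.
\end{equation}
Therefore
$U(\hat\pi,f)=\avg_iU(\pi_i,f)+\avg_i\Delta_i
\le\epsilon+\alpha B+\sqrt{2\epsilon/\alpha}$.

With $\alpha=\delta/(6B)$ and $\epsilon=\delta^3/(432B)$, each of the three terms
is at most $\delta/6$. Thus $\err(\hat\pi)\le\delta/2$ after
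$N=\mathrm{poly}(1/\epsilon)=\mathrm{poly}(1/\delta,T,\ln|\A|)$ rounds.
\end{proof}

\section{Additional Regularizers}\label{sec:variants}

Nothing here is needed for Theorem~\ref{thm:main}. We check how the result
depends on the convention chosen for $H$.

\medskip\noindent\textbf{Trajectory Entropy.} The Shannon entropy of $w\pi$ is
$H(\pi)-\E_\pi[\ln w]$. The extra term is linear in $\pi$, so it cancels in
Lemma~\ref{lem:mid}. The proof goes through with $B=T\ln(|\mathcal S||\A|)$,
which is the entropy bound used by \citet{swamy2021}.

\medskip\noindent\textbf{Any Bounded Regularizer.} Inequality \eqref{eq:mix} uses
no property of $H$ except $0\le H\le B$. So under any convention with such a
bound, the mixture $\avg_i\pi_i\in\Pi$ has error at most $\epsilon+\alpha B$, and
the oracles still compute an approximate equilibrium strategy. Boundedness does
not suffice for a single response. Take one state, $T=1$, $\A=\{0,1\}$, a uniform
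expert, and the discriminators $\theta\,\mathbf 1[a=1]$ with
$|\theta|\le\frac12$. With the zero regularizer the oracle may always return a
deterministic policy, whose error is $\frac14$.

\medskip\noindent\textbf{Off-$Q$ Entropy.} For a single response in the off-$Q$
game, entropy cannot in general be measured along the learner's own rollouts. Let
$T=2$, $\A=\{0,1\}$, and the expert be uniform. Let the MDP move from its start
state $\star$ to $s_2=a_1$, and take
$f_\theta=\theta\,\mathbf 1[s\ne\star,\,a=1]$ with $|\theta|\le\frac12$. Then
$U(\pi,f_\theta)=\frac\theta2(p-\frac12)$, where $p$ is the probability that
$a_2=1$ in the off-$Q$ process.

Histories with $s_2\ne a_1$ have probability $\frac12$ in that process, but never
occur in rollouts, so rollout entropy ignores them. For $\theta\ge0$, a
regularized best response may play action $0$ on these histories, and it plays
action $1$ with probability at most $\frac12$ on the others. Hence
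$p\le\frac14$. Symmetrically, $p\ge\frac34$ for $\theta<0$. Every answer of this
oracle has error at least $\frac1{16}$, whatever $\alpha$ is. This is why we
measure entropy along the states on which the game is played.

\end{document}
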